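\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[numbers,sort&compress]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\Sa}{\mathcal{S}_a}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}

\title{Cluster singularities shuffle the firing order in\\
mutually inhibitory slow-fast networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two identical slow-fast cells that inhibit each other can produce mixed-mode oscillations
(MMOs) through a cusped singularity, and may then take turns to fire first. We show what
becomes of this alternation for $N$ identical cells with all-to-all inhibition. The cusp is
replaced by a cluster singularity, where several cells reach their knee together. Under
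non-degeneracy, non-resonance and entry conditions, we prove that exactly one of them fires.
If the small oscillations change sign an even number of times, the leading cell fires and the
order of the others is reversed. If the number is odd, the last cell fires and the order is
kept. Whenever the singular limit has a closed cascade of such points with an
order-preserving return, an open set of solutions performs MMOs whose firing order is
transformed from burst to burst by an explicit permutation, and a periodic MMO with this
pattern exists. We construct the cascade for every $N\ge2$ in the FitzHugh-Nagumo network with
weak repulsive coupling, for non-resonant parameters near the singular Hopf bifurcation. With
a state-dependent recovery gain, every permutation with a unimodal inverse occurs. This gives
periodic MMOs with $\exp((1+o(1))\sqrt{N\log N})$ bursts per period. All results hold for
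fixed $N$ and sufficiently strong time-scale separation.
\end{abstract}

\section{Introduction}

In a mixed-mode oscillation (MMO), large excursions are separated by episodes of
small-amplitude oscillations (SAOs) \cite{desroches2012}. Mutual inhibition between two
identical cells is enough to create such rhythms \cite{curtu2010,pedersen2022}. For two
FitzHugh-Nagumo cells, Kristiansen and Pedersen \cite{kristiansen2023} traced the SAOs to a
cusp of the critical manifold and counted them with the Weber equation. Pedersen
\cite{pedersen2026} extended this mechanism to general inhibitory pairs and singled out its
most visible feature: the two cells can alternate. Vo and Wang \cite{vo2026} showed that the
parity of the number of twists determines the direction of the jump away from the cusp.

These theories are local and concern two cells. The return mechanism, which is needed to decide
whether the cells alternate, is left open in \cite{kristiansen2023}, and larger systems are
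proposed as a problem in \cite{pedersen2026}. For $N$ cells the question becomes which cell
fires when, and the two-cell analysis does not answer it. The fast Jacobian has a kernel of
dimension $N-1$, and quadratic terms that cancel for a pair control the escape. Moreover, the
cells left behind by the first escape coincide in the singular limit, so that this limit does
not determine which of them fires next.

We show that the firing order obeys a rule that can be carried out with a deck of cards. List
the waiting cells from the least to the most adapted, and let $n$ be the number of sign changes
of their voltage differences during the SAOs.
\begin{quote}
\emph{If $n$ is even, deal the top card and reverse the rest of the deck.\\
If $n$ is odd, deal the bottom card.}
\end{quote}
The card dealt is the cell that fires. Theorem~\ref{thm:passage} proves this for the passage
through one non-degenerate, non-resonant singularity, under either of two entry conditions. Its
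key assertion is that the remaining cells store their ranking in differences that are all of
exact order $\eps$, the ratio of the time scales. This is one of the two entry conditions, so
the theorem can be iterated. If the singular orbit closes up and its return preserves order,
then for small $\eps$ the same shuffle is applied in every burst, for an open set of initial
conditions (Theorem~\ref{thm:shuffle}).

We verify all hypotheses, including the global return, for $N$ FitzHugh-Nagumo cells with weak
repulsive coupling (Theorem~\ref{thm:fhn}). The count before the $k$th firing is
\[
n_k=\left\lfloor \frac{N-k+1}{2(k-1+\alpha)}\right\rfloor,\qquad k=1,\dots,N-1,
\]
where $\alpha\in(0,1/3)$ measures the distance to the singular Hopf bifurcation and the
fractions are assumed not to be integers. If the gain of the recovery variable may depend on
the state, all $2^{N-1}$ shuffles allowed by the rule occur. The number of bursts in a period
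can then equal the largest order of any permutation of $N$ objects (Theorem~\ref{thm:landau}).

Several related phenomena are known. Global inhibition can split relaxation oscillators into
clusters of large and small amplitude by a canard mechanism \cite{rotstein2003}. The canard
cascades of \cite{balzer2024} switch on units one at a time, in an order fixed by their
heterogeneity. Changes of firing order occur in strongly coupled pairs \cite{oh2009} and in
pulse-coupled networks \cite{kielblock2011}. Equivariant theory describes the spatio-temporal
symmetries that can be realized when the network vector field may be chosen freely
\cite{golubitsky2002,josic2006}. Here the cells are identical, the equations are given, and the
permutation is computed from them.

Section~\ref{sec:framework} contains the general theory. Section~\ref{sec:fhn} treats the
FitzHugh-Nagumo network, Section~\ref{sec:landau} constructs networks with a prescribed
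pattern, and Section~\ref{sec:discussion} discusses the scope of the results.

\section{General framework for cluster singularities}
\label{sec:framework}

We study $N\ge 2$ identical cells, written in slow time as
\begin{equation}
\eps x_i'=f(x_i,y_i,s),\qquad y_i'=g(x_i,y_i),\qquad s=\sum_{j=1}^N\sigma(x_j).
\label{eq:full}
\end{equation}
The functions $f,g,\sigma$ are smooth, and inhibition means $f_s<0<\sigma'$ in the region
considered. Partial derivatives of $f$ treat $s$ as an independent variable. Networks without
self-coupling are included, since $\sum_{j\ne i}\sigma(x_j)=s-\sigma(x_i)$. Thus the
all-to-all versions of both models in \cite{pedersen2026} have the form \eqref{eq:full}. We write
$X_i=(x_i,y_i)$. A permutation $\pi$ acts as a symmetry by $(\pi X)_{\pi(i)}=X_i$.

Throughout this section, $c$ and $K$ denote positive constants independent of $\eps$, and
$p\asymp q$ means $cq\le p\le Kq$.

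\subsection{Critical manifold geometry}

Let $\mathbf f=(f(x_i,y_i,s))_i$ be the vector field of the layer problem,
$\mathcal C=\{\mathbf f=0\}$ the critical manifold, and $\Sa\subset\mathcal C$ the part where
all eigenvalues of $J=D_x\mathbf f$ are negative. A diagonal change of basis turns $J$ into the
symmetric matrix
\begin{equation}
\operatorname{diag}\bigl(f_x(x_i,y_i,s)\bigr)-\psi\psi^T,\qquad
\psi_i=\bigl(-f_s(x_i,y_i,s)\,\sigma'(x_i)\bigr)^{1/2}.
\label{eq:J}
\end{equation}
In particular, a point of $\mathcal C$ lies in $\Sa$ if $f_x<0$ for every cell.

A point of $\mathcal C$ is a \emph{regular fold} if $J$ has one zero eigenvalue, the others are
negative, and the left and right null vectors $\varphi^L,\varphi$ satisfy
$\varphi^L\cdot D_x^2\mathbf f(\varphi,\varphi)\ne0$ and
$\varphi^L\cdot(D_y\mathbf f)\,y'\neq0$. We use the following classical result of Tikhonov,
Pontryagin and Mishchenko \cite{mishchenko1980}.
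\begin{itemize}
\item[(T)] Take a finite concatenation, beginning and ending in $\Sa$, of reduced orbits in
$\Sa$ and layer orbits that lead from a regular fold to $\Sa$. Suppose that $X_\eps(0)$ tends to
its initial point, or to a point whose layer orbit converges to that point. Then the solution
$X_\eps$ converges to the concatenation as $\eps\to0$, after the initial layer if there is one.
The convergence is uniform in $t$ away from the fast segments.
\end{itemize}

For a set $G$ of $m\ge2$ cells, let $\Delta_G$ be the invariant subspace on which these cells
have the same state. With $\bar x,\bar y$ the averages over $G$, put
\[
u_i=x_i-\bar x,\quad z_i=y_i-\bar y\quad(i\in G),\qquad
v=(\bar x,(x_j)_{j\notin G}),\quad w=(\bar y,(y_j)_{j\notin G}),
\]
and let $r=|u|+|z|$, using maximum norms. Consider $P\in\mathcal C\cap\Delta_G$. A star denotes
evaluation at a cell of $G$ at $P$. Suppose that
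\begin{itemize}
\item[(C1)] $f_x^*=0$, while $f_x<0$ at $P$ for every cell outside $G$.
\end{itemize}
By \eqref{eq:J}, the kernel of $J$ is then the $(m-1)$-dimensional $u$-space, and $J$ has
negative eigenvalues on the $v$-space. Hence $\mathcal C\cap\Delta_G$ is locally a graph
$v=h_0(w)$ with a smooth reduced flow. Let $a=a(w)$ be the value of $f_x$ for the cells of $G$
on this graph, and let $\nu$ be the value of $a'$ at $P$. If $m=2$, the layer problem has a
one-dimensional center manifold at $P$. By symmetry, its flow is
$\dot u_i=\Gamma u_i^3+\mathcal O(u_i^5)$ for some $\Gamma$.

\begin{definition}[Cluster singularity]
\label{def:cluster}
The point $P$ is a \emph{cluster singularity} with cluster $G$ and \emph{index} $\mu$ if it
satisfies (C1) and
\begin{itemize}
\item[(C2)] non-degeneracy and negative feedback: $\beta:=f_{xx}^*/2>0$ and $f_y^*<0<g_x^*$;
\item[(C3)] crossing and non-resonance: $\nu>0$ and $\mu:=-f_y^*g_x^*/\nu\notin\mathbb N$;
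\item[(C4)] $\Gamma>0$ if $m=2$.
\end{itemize}
\end{definition}

Up to reflections of the variables, (C2) says only that $f^*_{xx}\ne0$ and $f_y^*g_x^*<0$. For
$N=m=2$ we obtain a cusped singularity as in \cite{kristiansen2023,pedersen2026}. For $m\ge3$
the point is neither a fold nor a cusp, since $\dim\ker J\ge2$.

\subsection{Center manifold reduction and the difference equations}

All cells receive the same input $s$. For $i,j\in G$, the differences $d=d_{ij}=x_i-x_j$ and
$e=e_{ij}=y_i-y_j$ therefore satisfy exactly
\begin{equation}
\eps d'=Ad-Be,\qquad e'=Cd+De,
\label{eq:pair}
\end{equation}
where $A=A_{ij}$, $B$, $C$, $D$ are the averages of $f_x$, $-f_y$, $g_x$, $g_y$ over the segment
from $X_j$ to $X_i$. The coefficients of two pairs differ by $\mathcal O(r)$. We write
$B^*=-f_y^*$, $C^*=g_x^*$ and $\vartheta=|X-P|$. Along any solution,
$a'=\nu+\mathcal O(\vartheta)$.

\begin{lemma}[Center manifold reduction]
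\label{lem:cm}
Let $P$ be a cluster singularity. Once a solution has spent a fixed positive time in a small
neighborhood of $P$, and while it stays there, it satisfies
$v=h_0(w)+\mathcal O(\eps+r^2)$ and
\begin{align}
A_{ij}&=a+\beta(u_i+u_j)+\mathcal O(\eps+|z|+\vartheta|u|),\label{eq:A}\\
A_{ij}&=a+\Gamma u_i^2+\mathcal O(\eps+|z|+\vartheta u_i^2)\qquad\text{if }m=2.\label{eq:A2}
\end{align}
The same estimates hold with $\eps=0$ on $\mathcal C$ near $P$. For each $i\in G$ there is a
unique layer orbit leaving $P$ on which the other cells of $G$ coincide and $u_i>0$.
\end{lemma}

We call this orbit the \emph{firing orbit} of cell $i$.

\begin{proof}
In fast time, the system augmented by $\dot\eps=0$ has an attracting center manifold
$v=h(u,z,w,\eps)$ of any prescribed finite smoothness \cite{carr1981}. It may be chosen
invariant under permutations of $G$. It contains the nearby points of $\mathcal C$, so
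$h(0,0,w,0)=h_0(w)$. A permutation-invariant linear form vanishes on vectors with zero sum, and
hence $h=h_0(w)+\mathcal O(\eps+r^2)$. The solutions in question are
$\mathcal O(e^{-c/\eps})$-close to this manifold. Since $\sum u_i=0$, both $\bar x$ and $s$ differ
by $\mathcal O(\eps+r^2)$ from their values on $\mathcal C\cap\Delta_G$ at the same $w$. Taylor
expansion of $f_x$ gives \eqref{eq:A}. If $m=2$ and $z=\eps=0$, then $A_{ij}$ is even in $u_i$ on
the center manifold and $\dot u_i=A_{ij}u_i$, which gives \eqref{eq:A2}.

Every layer orbit leaving $P$ lies initially in the center manifold. Within it, the conditions
$\eps=0$, $y=y(P)$ and equality of the cells $j\in G\setminus\{i\}$ define an invariant curve,
parametrized by $R=x_i-x_j$. On this curve $\dot R=\beta(1-2/m)R^2+\mathcal O(R^3)$ if $m\ge3$,
and $\dot R=\Gamma R^3/4+\mathcal O(R^4)$ if $m=2$. Its half $R>0$ is the required orbit.
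\end{proof}

\subsection{Passage through a cluster singularity}

We \emph{rank} the cells of a cluster by increasing $y_i$, so that the first cell is the least
adapted.

\begin{theorem}[SAOs, selection of one cell, and memory]
\label{thm:passage}
Let $P$ be a cluster singularity whose firing orbits converge to points of $\Sa$, and put
$n=\lfloor\mu\rfloor$. Let $\gamma:[0,T)\to\Sa$, $T<\infty$, be a reduced orbit tending to $P$.
Let $X_\eps$ be solutions of \eqref{eq:full} with $X_\eps(0)\to\gamma(0)$ along a sequence
$\eps\to0$. Assume one of the entry conditions
\begin{itemize}
\item[(E1)] $\mu>2$, and along $\gamma$ the $y_i$, $i\in G$, are distinct and $r=o(|a|)$ as
$t\to T$;
\item[(E2)] $\gamma\subset\Delta_G$, and $|e_{ij}(0)|\asymp\eps$ for all $i\ne j$ in $G$.
\end{itemize}
For every $t_0<T$ close enough to $T$ there are times $t_1<t_+$, tending to $T$, such that the
following hold for small $\eps$.
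\begin{itemize}
\item[(i)] Every $d_{ij}$, $i\neq j$ in $G$, has exactly $n$ zeros in $[t_0,t_1]$, all simple,
and $X_\eps(t_1)\to P$.
\item[(ii)] On $[0,t_+]$ the solution converges to $\gamma$ followed by the firing orbit of one
cell, and $X_\eps(t_+)$ tends to the end point of that orbit. This cell is the first in the
initial ranking if $n$ is even, and the last if $n$ is odd.
\item[(iii)] All pairs of remaining cells of $G$ satisfy $|e_{ij}(t_+)|\asymp\eps$. Their
ranking is reversed if $n$ is even, and unchanged if $n$ is odd.
\end{itemize}
\end{theorem}

\begin{proof}
We choose a small $\eta>0$, then a large $L\ge1/\eta$, then $t_0$, and finally let $\eps\to0$.

\step{Step 1: Invariant bands.}
For a pair in $G$, put $Q=ad/e$ when $a<0$ and $Q=ae/(\eps d)$ when $a>0$. By \eqref{eq:pair},
in these two cases respectively,
\begin{align}
\eps Q'&=|a|\Bigl[B-\frac AaQ+\frac{\eps}{a^2}(-a'Q+CQ^2+aDQ)\Bigr],
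&(\log|e|)'&=\frac{CQ}{a}+D,\label{eq:Qin}\\
\eps Q'&=|a|\Bigl[C-\frac AaQ+\frac{\eps}{a^2}(a'Q+BQ^2+aDQ)\Bigr],
&(\log|d|)'&=\frac A\eps-\frac{BQ}{a}.\label{eq:Qout}
\end{align}
Set $Q^*=B^*$ for $a<0$ and $Q^*=C^*$ for $a>0$, and call $|Q-Q^*|\le\eta$ the \emph{band}.
Consider a time interval on which
\begin{equation}
\vartheta\le\eta^2,\qquad r\le\eta^2|a|,\qquad |a|\ge L\sqrt{\nu\eps}.
\label{eq:tame}
\end{equation}
In the band, \eqref{eq:A} shows that the brackets equal $Q^*-Q+\mathcal O(\eta^2)$ and have
$Q$-derivative $-1+\mathcal O(\eta^2)$. Thus the band is forward invariant, and $d$ and $e$ do
not vanish in it.

Let a second pair, marked by tildes, also lie in the band. Subtraction gives
$\eps|Q-\tilde Q|'\le-\frac12|a||Q-\tilde Q|+Kr$. Since $\eps/a^2$ is small,
\[
\eps\Bigl(\frac{|Q-\tilde Q|}{a^2}\Bigr)'\le-\frac{|Q-\tilde Q|}{4|a|}+\frac{Kr}{a^2},
\qquad\text{so}\qquad
\int\frac{|Q-\tilde Q|}{|a|}\,dt\le K+K\int\frac r{a^2}\,dt .
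\]
The logarithmic equations in \eqref{eq:Qin}--\eqref{eq:Qout} now bound the total variations:
\begin{equation}
\begin{aligned}
\operatorname{Var}\log|e/\tilde e|&\le K+K\int ra^{-2}\,dt &&(a<0),\\
\operatorname{Var}\log|d/\tilde d|&\le K+K\int r\eps^{-1}\,dt &&(a>0).
\end{aligned}
\label{eq:var}
\end{equation}

\step{Step 2: Approach.}
By (T), $X_\eps\to\gamma$ uniformly on $[0,t_0]$. Note that $a<0$ near the end of $\gamma$,
because $\nu>0$. We claim that at $t_0$ all pairs lie in the band and have their initial
ranking, and that the $|e_{ij}|$ are mutually comparable.

Under (E1), this follows from $Ad=Be$ and $A/a\to1$ along $\gamma$. Under (E2), the value of
$f_x$ for the cluster is an eigenvalue of $J$ along $\gamma$, so $A\le-c$ on $[0,t_0]$.
Variation of constants gives $|d(t)|\le|d(0)|e^{-ct/\eps}+K\max_{[0,t]}|e|$. Since $d(0)\to0$,
the first term has integral $o(\eps)$. By Gronwall's inequality $e=\mathcal O(\eps)$, and
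$e/\eps$ is uniformly Lipschitz up to an error $o(1)$. The variation of constants formula then
gives $d=(B/A)e+o(\eps)$ for $t\ge\sqrt\eps$. Therefore
\[
e(t_0)=e(0)\exp\int_0^{t_0}(D+BC/A)\,dt+o(\eps).
\]
This proves the claim, and also gives $r(t_0)=\mathcal O(\eps)$ under (E2).

After $t_0$, and while \eqref{eq:tame} holds, \eqref{eq:Qin} gives
$\mathrm d\log|e|/\mathrm d\log|a|=\mu+\mathcal O(\eta)$. In the band,
$r\asymp\max|e_{ij}|/|a|$. Hence, with a subscript $0$ for values at $t_0$,
\begin{equation}
\frac r{|a|}\le K\,\frac{r_0}{|a_0|}\Bigl(\frac a{a_0}\Bigr)^{\mu'-2},
\qquad \mu'=\mu-\mathcal O(\eta)>0,
\label{eq:funnel}
\end{equation}
where $K$ does not depend on $t_0$. Under (E1) we have $\mu'>2$, and $r_0/|a_0|$ is as small as
we wish when $t_0$ is close to $T$. Under (E2) we may lower $\mu'$ so that $\mu'\le1$. The
right-hand side is then $\mathcal O(\eps|a|^{\mu'-2})=\mathcal O(\eps^{\mu'/2})$. In both cases
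$w$ changes by $\mathcal O(|a_0|)$. Thus \eqref{eq:tame} holds until $a=-L\sqrt{\nu\eps}$, and
$\int ra^{-2}\,dt\le K$.

At that time the $|e_{ij}|$ are mutually comparable by \eqref{eq:var}, and they are at least
$\eps^K$. Moreover, \eqref{eq:funnel} gives $r=o(\sqrt\eps)$ wherever $a/\sqrt\eps$ is bounded.
At such times $X_\eps\to P$, since $X_\eps\to\gamma$ on compact subintervals of $[0,T)$,
$a'\asymp1$, and $w'$ is bounded.

\step{Step 3: The Weber equation.}
Use $\tau=a/\sqrt{\nu\eps}$ as time and put $U=C^*\sqrt{\eps/\nu}\,d$. On compact
$\tau$-intervals, as long as $r=o(\sqrt\eps)$, the coefficients of \eqref{eq:pair} converge
uniformly to those of
\begin{equation}
e_\tau=U,\qquad U_\tau=\tau U-\mu e.
\label{eq:weber}
\end{equation}
Since $(e,U)=o(\eps)$ at $\tau=-L$, Gronwall's inequality preserves $r=o(\sqrt\eps)$ on every
such interval. As in \cite{kristiansen2023}, the SAOs are now counted by parabolic cylinder
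functions $\mathsf D_\mu$.

The function $H(\tau)=\exp(\tau^2/4)\,\mathsf D_\mu(-\tau)$ gives a solution $(H,H_\tau)$ of
\eqref{eq:weber}. For positive $\mu\notin\mathbb N$ it has the following properties
\cite[Ch.~8]{erdelyi1953}. As $\tau\to-\infty$, $H\sim|\tau|^\mu$. As $\tau\to+\infty$, $H$ is
asymptotic to a nonzero multiple of $\tau^{-\mu-1}\exp(\tau^2/2)$, and $\tau H/H_\tau\to1$.
Finally, $H_\tau=-\mu\exp(\tau^2/4)\,\mathsf D_{\mu-1}(-\tau)$ has exactly $\lfloor\mu\rfloor$
real zeros, all simple.

Divide $(e,U)$ by the value of $e$ at $\tau=-L$. By Step 2, every subsequential limit satisfies
$\tau U/e=\mu+\mathcal O(\eta)$ for all $\tau\le-L$, so it grows at most algebraically at
$-\infty$. The second solution $H(-\tau)$ grows faster, and the limit is therefore a nonzero
multiple of $(H,H_\tau)$. The convergence is $C^1$ on compact intervals. For $a>0$ we have
$Q=C^*\tau e/U$. Thus, for large $L$, each $d_{ij}$ has exactly $n$ zeros in $|\tau|\le L$, all
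simple, and each pair lies in the band at $\tau=L$. There the $|d_{ij}|$ are mutually comparable
and satisfy $\eps^K\le|d_{ij}|=o(\sqrt\eps)$.

\step{Step 4: Delay.}
After $\tau=L$, and while \eqref{eq:tame} holds, we have $r\asymp\max|d_{ij}|$, and
\eqref{eq:Qout} gives
\[
(\log|d|)'\ge\frac a{2\eps},\qquad \Bigl(\frac{|d|}a\Bigr)'\ge\frac{|d|}{4\eps}.
\]
By the first inequality, $r$ reaches $\eta^2a$ at a time $t_1$ with
$a_1:=a(t_1)=\mathcal O(\sqrt{\eps\log(1/\eps)})$. By Step 3, $a_1/\sqrt\eps\to\infty$. By the
second inequality, $\int r\eps^{-1}\,dt\le K$ over this stage. So \eqref{eq:var} keeps the
$|d_{ij}|$ comparable. Since $e=\eps Qd/a$, all pairs satisfy
\begin{equation}
|d_{ij}|\asymp a_1,\qquad |e_{ij}|\asymp\eps,\qquad d_{ij}e_{ij}>0\qquad\text{at }t=t_1.
\label{eq:exit}
\end{equation}
This proves (i). Label the cells of $G$ so that $x_1>\dots>x_m$ at $t_1$.

\step{Step 5: Escape for $m\ge3$.}
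Let
\[
u_+=\max_{2\le j\le m}u_j,\qquad R=u_1-u_+,\qquad W=\max_{2\le i,j\le m}|d_{ij}|.
\]
Thus $R$ is the lead of cell 1 and $W$ is the spread of the others. These functions are
Lipschitz, and their differential inequalities are meant almost everywhere. From $\sum u_i=0$,
\begin{equation}
-R/m\le u_+\le-R/m+W,\qquad |u|\le R+W .
\label{eq:uplus}
\end{equation}
Put $R_1=R(t_1)\asymp a_1$ and $\lambda=\eps/R_1^2\to0$. By \eqref{eq:exit}, $W\le K_0R$ at
$t_1$ for some $K_0$ independent of $\eps$. Fix a small $\rho>0$, depending on $K_0$, and
consider the maximal interval after $t_1$ on which
\begin{equation}
R_1/2\le R\le\rho,\qquad W\le2K_0R,\qquad |z|\le\sqrt\lambda\,R^2,\qquad t-t_1\le a_1.
\label{eq:boot}
\end{equation}
There $0<a\le KR_1$ and $\vartheta\le K\rho+o(1)$. With $\zeta=K\rho+o(1)$, equations
\eqref{eq:pair} and \eqref{eq:A} give
\begin{equation}
\Bigl|\frac{\eps R'}R-(a+2\beta u_++\beta R)\Bigr|\le\zeta R,\qquad
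A_{ij}\le a+2\beta u_++\zeta R\quad(i,j\ge2).
\label{eq:rates}
\end{equation}
Because $m\ge3$, \eqref{eq:uplus} gives $2u_++R\ge R/3$. Also $\eps W'$ is at most
$(a+2\beta u_++\zeta R)W+K|z|$. Consequently
\[
\tfrac14\beta R^2\le\eps R'\le KR^2,\qquad
\eps\Bigl(\frac WR\Bigr)'\le-\frac{\beta R}2\,\frac WR+\frac{K|z|}R .
\]
We may therefore use $R$ as time. From $|z|'\le KR$ and $z(t_1)=\mathcal O(\eps)$ we get
\begin{equation}
t-t_1\le K\eps/R_1=o(a_1),\qquad
|z|\le K\eps\bigl(1+\log(R/R_1)\bigr)\le K\lambda R_1R .
\label{eq:time}
\end{equation}
For some $c\in(0,1)$ it follows that
$\frac{\mathrm d}{\mathrm dR}(W/R)\le-cR^{-1}(W/R)+K\lambda R_1R^{-2}$. Hence
\begin{equation}
W/R\le(K_0+K\lambda)(R_1/R)^c .
\label{eq:W}
\end{equation}
These estimates show that the interval \eqref{eq:boot} ends at a time $t_2\to T$ with $R=\rho$.

We next show that the cells left behind keep their $y$-differences. Let $2\le i<j\le m$. By
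\eqref{eq:uplus}, \eqref{eq:rates} and \eqref{eq:W}, there is $K_1$ such that $A_{ij}\le0$ when
$R\ge K_1R_1$. Thus $A_{ij}\le KR_1$ on all of $[t_1,t_2]$. By \eqref{eq:time}, the positive
factor $\Phi(t,t')=\exp(\eps^{-1}\int_{t'}^tA_{ij})$ is bounded by $K$ for
$t_1\le t'\le t\le t_2$. In the formula
\[
d_{ij}(t)=\Phi(t,t_1)\,d_{ij}(t_1)-\frac1\eps\int_{t_1}^t\Phi(t,t')\,Be_{ij}\,dt',
\]
the first term lies between $0$ and $KR_1$. The second has modulus at most
\[
K\eps\int_{R_1}^\infty\frac{1+\log(R/R_1)}{R^2}\,dR\le K\lambda R_1 .
\]
So $-K\lambda R_1\le d_{ij}\le KR_1$. Integrating $e'=Cd+De$, with $C>0$, over a time of length
at most $K\eps/R_1$ yields
\[
(1-o(1))\,e_{ij}(t_1)-K\lambda\eps\le e_{ij}(t_2)\le K\eps .
\]
Therefore $e_{ij}(t_2)\asymp\eps$, with the same sign as at $t_1$, and $d_{ij}(t_2)\to0$.

\step{Step 6: Escape for $m=2$.}
Put $R=d_{12}$ and $k=e_{12}/R$, so that $\eps k'=\eps C+\eps Dk-Ak+Bk^2$. At $t_1$ we have
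$0<k<4C^*\eps/a_1$. While this holds and $\vartheta$ is small, $|z|=o(a_1)$ and $a\ge a_1$. Then
\eqref{eq:A2} and (C4) give $A\ge a_1/2$. Since $\eps/a_1^2\to0$, the interval
$[0,4C^*\eps/a_1]$ is forward invariant for $k$, and $\eps R'=(A-Bk)R\ge a_1R/4$. Hence $R$
reaches a small fixed $\rho$ at a time $t_2$ with
$t_2-t_1\le K(\eps/a_1)\log(1/a_1)\to0$.

\step{Step 7: The jump.}
At $t_2$ the slow variables tend to $y(P)$, the cells $2,\dots,m$ merge, and the distance to the
center manifold tends to zero. So $X_\eps(t_2)$ tends to the point $R=\rho$ on the firing orbit
of cell 1. For fixed $M$, the solution on $[t_2,t_2+\eps M]$ converges to a piece of that orbit.
On this interval $d_{ij}\to0$ for $2\le i,j\le m$, so $e_{ij}$ changes by $o(\eps)$. We take
$t_+=t_2+\eps M_\eps$ with $M_\eps\to\infty$ slowly enough. Then $X_\eps(t_+)$ tends to the end
point, and the $e_{ij}$ keep their signs and their order of magnitude.

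At $t_0$ we had $d_{ij}e_{ij}<0$, so the first cell in the ranking had the largest $x$. By $t_1$
every $d_{ij}$ has changed sign $n$ times, which identifies cell 1 as stated in (ii). By
\eqref{eq:exit}, the sign of every $e_{ij}$ has been multiplied by $(-1)^{n+1}$. This gives
(iii).
\end{proof}

\begin{remark}
For $N=2$, the eigenvalue ratio of \cite{kristiansen2023} is $\lambda_2/\lambda_1=\mu-1$. The
$\lfloor\lambda_2/\lambda_1\rfloor$ SAOs counted there are the half-turns between our $n$ zeros.
In this case the parity rule in (ii) is that of \cite{vo2026}, and (iii) is empty.
\end{remark}

\subsection{Cascades and the firing order}

\begin{definition}[Cascade cycle]
\label{def:cycle}
A \emph{cascade cycle} is a closed singular orbit with the following parts.
\begin{itemize}
\item[(H1)] For $k=1,\dots,N-1$ there is a cluster singularity $P_k$ with cluster
$\{k,\dots,N\}$ and index $\mu_k$, where $\mu_1>2$. The firing orbit of cell $k$ leads from
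$P_k$ to a point $P_k^+\in\Sa$.
\item[(H2)] For $k\le N-2$, the reduced orbit from $P_k^+$ stays in $\Sa$ until it reaches
$P_{k+1}$ in finite time.
\item[(H3)] From $P_{N-1}^+$, a concatenation as in (T) leads to a reduced orbit
$\gamma_0\subset\Sa$. This orbit reaches $P_1$ in finite time with $r=o(|a|)$, and
$y_1<\dots<y_N$ along it.
\end{itemize}
\end{definition}

The last inequalities say that the cells return ranked in the order in which they fired. We
call one circuit from $P_1$ to $P_1$ a \emph{burst}, denote its duration by $T_0$, and count
cell $N$ as firing last.

Put $n_k=\lfloor\mu_k\rfloor$. The \emph{shuffle} $\pi$ of the cycle is obtained from the list
$(1,\dots,N)$ in $N-1$ steps. If $n_k$ is even, remove the first entry, call it $\pi(k)$, and
reverse the remaining list. If $n_k$ is odd, remove the last entry and call it $\pi(k)$. The
entry left at the end is $\pi(N)$.

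All $N!$ relabeled copies of a cascade cycle pass through $P_1$. The next theorem determines
which copies are followed when $\eps>0$.

\begin{theorem}[Shuffling of the firing order]
\label{thm:shuffle}
Suppose that \eqref{eq:full} has a cascade cycle with shuffle $\pi$. There is a nonempty open
set $\mathcal U\subset\mathbb R^{2N}$ such that the following hold for all sufficiently small
$\eps>0$.
\begin{itemize}
\item[(i)] Every solution starting in $\mathcal U$ performs an infinite sequence of bursts. In
burst $\ell\ge1$ it follows the image of the cycle under $\pi^\ell$, with an error that tends
to zero with $\eps$, uniformly in $\ell$ and in the initial point. The cells fire in the order
\[
\pi^\ell(1),\ \pi^\ell(2),\ \dots,\ \pi^\ell(N).
\]
For $k\le N-1$, the $k$th firing is preceded by $n_k$ sign changes as in
Theorem~\ref{thm:passage}(i).
\item[(ii)] One of these solutions satisfies $X(t+T_\eps)=\pi X(t)$, where $T_\eps\to T_0$. It
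is periodic, and its period consists of $\operatorname{ord}(\pi)$ bursts with pairwise different
firing orders.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{Step 1: The entry set.}
Use the coordinates at $P_1$. Here $w=\bar y$ is scalar, and both $\mathrm da/\mathrm dw$ and
$w'$ are nonzero near $P_1$, because $\nu>0$. On $\mathcal C$ we have $Q=aB/A$ for $a<0$. So the
derivation of \eqref{eq:funnel} applies to every reduced orbit that starts near $P_1$ with
$a<0$ and $r/|a|$ small. Since $\mu_1>2$, such an orbit reaches $P_1$ with $r=o(|a|)$, and it
keeps its ranking. It stays in $\Sa$, because $f_x=a+\mathcal O(r)<0$ for every cell. Its arrival
time depends continuously on the initial point, since $a'\asymp1$.

Choose $p_0\in\gamma_0$ close to $P_1$. Let $\mathcal U$ be a small ball centered at $p_0$, whose
closure is carried by the layer flow to initial points of such orbits with $y_1<\dots<y_N$.
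These orbits satisfy (E1). The closed ball $\Sigma=\overline{\mathcal U}\cap\{w=w(p_0)\}$ is
transverse to the flow.

\step{Step 2: One burst.}
Take any sequence $\eps\to0$ and any convergent sequence of initial points in
$\overline{\mathcal U}$. After the initial layer, Theorem~\ref{thm:passage} applies with (E1),
and cell $\pi(1)$ fires. By part (iii) of that theorem and (H2), the remaining cells satisfy (E2)
for the corresponding copy of $P_2$. They are ranked as in the list obtained after one step of
the shuffle. By induction, the cells $\pi(1),\dots,\pi(N-1)$ fire in turn, with the stated sign
changes, and the solution converges to $\pi P_{N-1}^+$. By (H3) and (T), it then follows the
image of the cycle under $\pi$ to $\pi\gamma_0$ and passes $\pi p_0$. Since the sequences were
arbitrary and $\overline{\mathcal U}$ is compact, these conclusions hold uniformly on
$\overline{\mathcal U}$.

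\step{Step 3: The return map.}
If $\mathcal U$ is small, the limiting arrival times at $\pi p_0$ are all close to $T_0$. For
small $\eps$, each solution therefore crosses $\{w=w(p_0)\}$ exactly once, and transversally, in
a fixed short time interval around $T_0$. Let $\Pi_\eps(X)$ be the crossing point. The map
$\pi^{-1}\Pi_\eps$ is continuous and converges uniformly to the constant $p_0$. For small $\eps$
it maps $\overline{\mathcal U}$ into the relative interior of $\Sigma$. Iteration and symmetry
give (i). By Brouwer's theorem the map has a fixed point in $\Sigma$, which gives (ii).
\end{proof}

\section{Cascades in the FitzHugh-Nagumo network}
\label{sec:fhn}

Consider
\begin{equation}
\eps x_i'=F(x_i)-y_i-\kappa s,\qquad y_i'=b(x_i,y_i/\kappa)\,x_i-\alpha\kappa,\qquad
s=\sum_{j=1}^Nx_j,
\label{eq:fhn}
\end{equation}
where $F(x)=x^2-x^3$ and $\kappa>0$. For $b\equiv1$ this is the FitzHugh-Nagumo network
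\[
\dot V_i=-V_i^3+3V_i-W_i+g_c\sum_j(V_j-V_i),\qquad \dot W_i=\tilde\eps\,(V_i-c_0),\qquad g_c<0,
\]
whose two-cell version is studied in \cite{pedersen2022,kristiansen2023}. Indeed, put
$V_s=(1-Ng_c/3)^{1/2}$ and $V_i=V_s(1-3x_i)$. An affine change of $W_i$ and a rescaling of time
give \eqref{eq:fhn} with $\kappa=|g_c|/(9V_s^2)$ and $\alpha\kappa=(V_s-c_0)/(3V_s)$. The
singular Hopf bifurcation is at $\alpha=0$.

For use in Section~\ref{sec:landau}, we allow any smooth gain $b(x,Y)\ge1$ that equals $1$
outside the rectangle
\begin{equation}
|x|<\tfrac14,\qquad \tfrac32-N<Y<-\tfrac12 .
\label{eq:rect}
\end{equation}
Define the \emph{silent region}
$\mathcal D=\{X\in\mathcal C:\ -(1-2\alpha)/(3\alpha)<x_i<0\text{ for all }i\}\subset\Sa$.

\begin{theorem}[Explicit firing order]
\label{thm:fhn}
Let $N\ge2$ and $0<\alpha<1/3$, and let $b$ be as above. Suppose that none of the numbers
\begin{equation}
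\bar\mu_k=b(0,1-k)\,\frac{N-k+1}{2(k-1+\alpha)},\qquad k=1,\dots,N-1,
\label{eq:mubar}
\end{equation}
is an integer. For every sufficiently small $\kappa>0$, system \eqref{eq:fhn} has a cascade cycle
with $n_k=\lfloor\bar\mu_k\rfloor$, along which each cell makes exactly one large excursion.
Hence Theorem~\ref{thm:shuffle} applies for $0<\eps<\eps_0(\kappa)$. Its part (i) also holds
with $\mathcal U$ replaced by any compact subset of $\mathcal D\cap\{x_1>\dots>x_N\}$, with
$\eps_0$ depending on that subset.
\end{theorem}

\begin{proof}
We work at $\eps=0$. In Steps 1--4, all constants and asymptotic symbols refer to $\kappa\to0$.
We will have $|y_i|\le1$ there, so the cube $|x_i|\le2$ is forward invariant for the layer
problem and $s=\mathcal O(1)$. The layer problem is a gradient flow, with
$J=\operatorname{diag}(F'(x_i))-\kappa\mathbf 1\mathbf 1^T$. Write $g_i=y_i'$ and
$\omega_i=-1/F'(x_i)$. The reduced problem is
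\begin{equation}
F'(x_i)\,x_i'-\kappa s'=g_i .
\label{eq:red}
\end{equation}

\step{Step 1: The waiting cells.}
Let $0\le k\le N-1$. Suppose that $x_j=1+\mathcal O(\sqrt\kappa)$ for $j\le k$, and that the
other $m=N-k$ cells share a state $(q,y)$ with $-2\sqrt\kappa\le q\le\kappa$. For $j\le k$, both
$\omega_j$ and $g_j$ are $1+o(1)$. Put $\Omega=\sum_{j\le k}\omega_j$. By \eqref{eq:red},
$(1+\kappa\Omega)s'=mq'-\sum_{j\le k}\omega_jg_j$, and so
\begin{equation}
\Bigl(\frac{m\kappa}{1+\kappa\Omega}-F'(q)\Bigr)q'
=-g_N+\frac{\kappa\sum_{j\le k}\omega_jg_j}{1+\kappa\Omega}
=-bq+\kappa\bigl(\alpha+k+o(1)\bigr).
\label{eq:q}
\end{equation}
For $q\le0$, the coefficient of $q'$ and the right-hand side are both $\asymp\kappa+|q|$. Thus
$q'\asymp1$. An orbit starting at $q=-\sqrt\kappa(1+o(1))$ reaches $q=0$ after a time
$\asymp\sqrt\kappa$, and lies in $\Sa$ until then. The cells $j\le k$ remain at
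$1+\mathcal O(\sqrt\kappa)$.

If $m\ge2$, call the point with $q=0$ the point $P_{k+1}$. For $k=0$ this is the origin.
Conditions (C1) and (C2) hold there. We have $y/\kappa=-s=-k+o(1)$ and
$\nu=2q'=2(\alpha+k)/m+o(1)$. Hence $\mu_{k+1}=\bar\mu_{k+1}+o(1)$, which gives (C3) and
$n_{k+1}=\lfloor\bar\mu_{k+1}\rfloor$. In particular, $\mu_1=N/(2\alpha)>2$.

If $m=2$, write the two waiting cells as $\bar x\pm u$, and let $s^*$ be the value of $s$ at the
singularity. On the center manifold of the layer problem, up to $\mathcal O(u^4)$, we have
$\kappa(s-s^*)=u^2$, and cell $j\le k$ is displaced by $-\omega_ju^2$. So
$2\bar x=(1/\kappa+\Omega)u^2+\mathcal O(u^4)$. Since $\dot u=(2\bar x-3\bar x^2-u^2)u$, we get
$\Gamma=1/\kappa+\Omega-1>0$, which is (C4).

\step{Step 2: The firing orbits.}
On the firing orbit of cell $k$ from $P_k$, write $x_k=p$ and $x_{k+1}=\dots=x_N=q$. For $j<k$,
let $\delta_j$ be the displacement of $x_j$ from its value at $P_k$. Since $F'(1)=-1$ and
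$s=\mathcal O(1)$, we have $\delta_j=\mathcal O(\kappa)$. The potential, normalized to vanish at
$P_k$, is
\[
\mathcal V=-\Psi(p)-(N-k)\Psi(q)+\sum_{j<k}\mathcal V_j(\delta_j)+\frac\kappa2(s-s^*)^2,
\qquad \Psi(x)=\frac{x^3}3-\frac{x^4}4,
\]
where $\mathcal V_j(\delta_j)\ge\delta_j^2/4$. It is negative along the orbit.

Initially $q<0$. While $q\le0$, we have $\sum\delta_j^2/4<\Psi(p)\le p^3/3$. This gives $p>0$ and
\[
\sum|\delta_j|\le K\min(\kappa,p^{3/2})\le K\kappa^{1/3}p .
\]
At $q=0$ we would therefore have $\dot q=-\kappa(p+\sum\delta_j)<0$. So $q<0$ along the whole
orbit.

Every limit point is an equilibrium with $\mathcal V<0$. It satisfies $q\le0<p$ and
$F(p)=F(q)=\kappa(s-s^*)$. Since $F(q)\ge0$, we have $s\ge s^*$, hence $\delta_j\le0$, and hence
$0\le s-s^*\le p+q$. Dividing $F(p)=F(q)$ by $p-q$ gives $p+q=p^2+q(p+q)\le p^2$. Therefore
$0\le p^2(1-p)\le\kappa p^2$. We conclude that $p=1+\mathcal O(\kappa)$, and then that
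$q=-\sqrt\kappa(1+o(1))$. All $F'(x_i)$ are negative at this equilibrium. It is a sink, and it
is the limit $P_k^+$ of the orbit.

Alternating Steps 1 and 2 proves (H1) and (H2).

\step{Step 3: Folds involving one cell.}
Suppose that every cell $j\ne i$ lies on one of the branches $x<0$ or $x>2/3$, with $F(x_j)$ at
distance at least $c\sqrt\kappa$ from the value of $F$ at the end of that branch. Then
$0<\omega_j\le K\kappa^{-1/4}$. Put $\Omega=\sum_{j\ne i}\omega_j$. By a Schur complement, $J$
is negative definite precisely when $F'(x_i)<\kappa/(1+\kappa\Omega)$.

At equality, $x_i$ is within $\mathcal O(\kappa)$ of $0$ or $2/3$, and $J$ has a simple zero
eigenvalue. The null vector has $\varphi_i=1$ and
$\varphi_j=-\omega_jF'(x_i)=\mathcal O(\kappa^{3/4})$. Thus
$\sum_j\varphi_j^3F''(x_j)=\pm2+o(1)$, and the point is a regular fold provided
$\sum_j\varphi_jg_j\ne0$.

During the jump, $\kappa s$ changes by $\mathcal O(\kappa)$. So each cell $j\neq i$ stays on its
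branch, and $F(x_j)$ changes by $\mathcal O(\kappa)$. At an equilibrium it is given by
$x_j=F^{-1}(y_j+\kappa s)$ on that branch. The first two derivatives of this inverse are
$\mathcal O(\kappa^{-1/4})$ and $\mathcal O(\kappa^{-3/4})$. Hence $s=\sum x_j$ determines
$s=S(x_i)$, with $S$ bounded in $C^2[-2,2]$. The equilibria correspond to the zeros of
$F(x)-y_i-\kappa S(x)$. This function is $\mathcal O(\kappa)$-close in $C^2$ to
\[
F(x)=x^2(1-x)\qquad\text{or}\qquad F(x)-\tfrac4{27}=-(x-\tfrac23)^2(x+\tfrac13).
\]
Besides its double zero at the fold, it has exactly one zero. By the gradient structure, the jump
ends there, at a point of $\Sa$ with $x_i=1+\mathcal O(\kappa)$ or
$x_i=-\frac13+\mathcal O(\kappa)$, respectively.

\step{Step 4: The last firing and the active phase.}
From $P_{N-1}^+$, cell $N$ obeys \eqref{eq:q} with $m=1$. For $0\le q\le\kappa$ we have
$y/\kappa=1-N+o(1)$, so $b=1$ by \eqref{eq:rect}. The right-hand side of \eqref{eq:q} stays
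positive up to the fold at $q=\frac12\kappa(1+o(1))$, where it equals $-\sum\varphi_jg_j$. By
Step 3, this fold is regular and cell $N$ jumps to $1+\mathcal O(\kappa)$. The firing times
$\theta_1<\dots<\theta_N$ satisfy $\theta_{i+1}-\theta_i\asymp\sqrt\kappa$ and
$y_i(\theta_i)=\mathcal O(\kappa)$.

On $\Sa$ we have $F'(x_i)<\kappa$. So a cell that has fired satisfies
$x_i\ge\frac23-\mathcal O(\kappa)$ and $y_i'\ge\frac12$ until it jumps down. Also
$F(x_i)=y_i+\mathcal O(\kappa)$, so that $y_i\le\frac4{27}+K\kappa$. Let $x_+$ be the inverse of
$F$ on $[\frac23,\infty)$. While $y_i\le\frac4{27}-K\kappa$, with $K$ large, we have $x_i>\frac23$
and
\[
y_i'=x_+(y_i)+\mathcal O\bigl(\kappa\,(\tfrac4{27}-y_i)^{-1/2}\bigr),
\qquad\text{hence}\qquad
t-\theta_i=\int_0^{y_i}\frac{dy}{x_+(y)}+\mathcal O(\kappa).
\]
Thus the active cell $i$ can satisfy $|y_i-\frac4{27}|\le K\kappa$ only in a time window
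$t=\theta_i+T_++\mathcal O(\kappa)$, where $T_+=\int_0^{4/27}dy/x_+(y)$. It cannot remain active
beyond this window. Successive windows are separated by times $\asymp\sqrt\kappa$.

We proceed by induction on $i$. Between windows all $F'(x_j)$ are negative. During window $i$,
the cells $j>i$ have $y_j\le\frac4{27}-c\sqrt\kappa$, and the cells $j<i$ have already jumped and
lie at $-\frac13+o(1)$. The orbit must leave $\Sa$ during this window, and it does so at a fold of
Step 3 with $\sum\varphi_jg_j=\frac23+o(1)$. So cell $i$ jumps down alone, from a regular fold.

After the last jump, all $x_i$ equal $-\frac13+o(1)$, and
\[
y_i=\tfrac4{27}-\tfrac13(\theta_N-\theta_i)+o(\sqrt\kappa).
\]
Hence $y_1<\dots<y_N$. Since $\alpha<1/3$, this point lies in $\mathcal D$.

\step{Step 5: Return to $P_1$.}
Now fix $\kappa$, and consider any reduced orbit starting in $\mathcal D$. There $y_i>0$, so
$b=1$. Put $\xi_i=-x_i$ and $h_i=\omega_i\xi_i=1/(2+3\xi_i)$. The definition of $\mathcal D$
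says that $\xi_i>0$ and $h_i>\alpha$. Equation \eqref{eq:red} becomes
\[
\xi_i'=\omega_i(\Lambda-\xi_i),\qquad
\Lambda=\kappa(s'-\alpha)=\frac{\sum h_j-\alpha}{Z},\qquad Z=\frac1\kappa+\sum\omega_j .
\]
All $\xi_i$ solve the same scalar equation, so their order is preserved. It is also the order of
the $y_i$. Use subscripts $-$ and $+$ for two cells with the smallest and the largest $\xi_i$.
We have $0<\Lambda<\xi_+$. Thus $\xi_+$ decreases, $s'>\alpha$, and $|\xi_i'|\le N$.

With $\chi=(2+3\xi_-)/(2+3\xi_-+3\xi_+)$, direct calculation gives
\begin{equation}
\Bigl(\log\frac{\xi_+}{\xi_-}\Bigr)'=-(\omega_--\omega_+)\,E,\qquad
E=\Lambda\Bigl(\frac1{\xi_-}+\frac\chi{\xi_+}\Bigr)-1 .
\label{eq:lyap}
\end{equation}
To estimate $E$, use the three inequalities
\[
\sum\omega_j\le\frac{\sum h_j-h_+}{\xi_-}+\frac{h_+}{\xi_+},\qquad
\sum h_j-\alpha\ge h_-,\qquad \chi h_--h_+\ge-\xi_+ .
\]
They give $ZE\ge(h_+-\alpha)/\xi_--1-1/\kappa$. Here $h_+-\alpha$ is positive and increasing,
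and $Z\le1/\kappa+N/(2\xi_-)$. So $E\ge c>0$ whenever $\xi_-$ is below a fixed threshold. Since
$\omega_+/\omega_-\le\xi_-/\xi_+$, equation \eqref{eq:lyap} then gives
\begin{equation}
\Bigl(\log\frac{\xi_+}{\xi_-}\Bigr)'\le-\frac c{\xi_-}\Bigl(1-\frac{\xi_-}{\xi_+}\Bigr).
\label{eq:contract}
\end{equation}
In particular, $\xi_+/\xi_-$ is bounded, so the orbit can leave $\mathcal D$ only through the
origin $P_1$. Because $s'>\alpha$, it does so at a finite time $T$. We have $\xi_-\le N(T-t)$, so
$\int^Tdt/\xi_-$ diverges, and \eqref{eq:contract} forces $\xi_+/\xi_-\to1$. Therefore
$r=o(\xi_-)$, while $a\sim-2\xi_-$.

This proves (H3). It also shows that every reduced orbit in $\mathcal D\cap\{x_1>\dots>x_N\}$
satisfies (E1) with the ranking $1,\dots,N$. Step 2 of the proof of Theorem~\ref{thm:shuffle}
therefore applies to any compact subset of this region, and carries it into $\pi\Sigma$.
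\end{proof}

Table~\ref{tab:fhn} lists some of the resulting patterns for $b\equiv1$. Two cells alternate
precisely when $\lfloor1/\alpha\rfloor$ is odd. For $N\ge3$ the firing order changes in every
burst. Indeed, $\pi$ is the identity only if $n_1$ is even and all later $n_k$ are odd, whereas
$n_{N-1}=0$.

\begin{table}[htbp]
\centering
\begin{tabular}{cllc}
\hline
$N$ & $(n_1,\dots,n_{N-1})$ & $(\pi(1),\dots,\pi(N))$ & bursts per period\\ \hline
3 & $(6,0)$ & $(1,3,2)$ & 2\\
5 & $(11,1,0,0)$ & $(5,4,1,3,2)$ & 5\\
6 & $(13,2,0,0,0)$ & $(6,1,5,2,4,3)$ & 6\\
7 & $(15,2,1,0,0,0)$ & $(7,1,2,6,3,5,4)$ & 7\\ \hline
\end{tabular}
\caption{Shuffles given by Theorem~\ref{thm:fhn} for the FitzHugh-Nagumo network with
$\alpha=2/9$.}
\label{tab:fhn}
\end{table}

\section{Networks with a prescribed firing pattern}
\label{sec:landau}

A permutation is \emph{unimodal} if it first increases and then decreases; either part may be
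empty. Let $\mathcal L(N)$ be the largest order of a permutation of $N$ objects. Landau
\cite{landau1903} proved that $\log\mathcal L(N)\sim\sqrt{N\log N}$.

\begin{theorem}[All shuffles occur]
\label{thm:landau}
Let $N\ge2$.
\begin{itemize}
\item[(i)] A permutation $\pi$ is the shuffle of a cascade cycle of some system \eqref{eq:full}
if and only if $\pi^{-1}$ is unimodal. Each of these $2^{N-1}$ permutations occurs in
\eqref{eq:fhn}, for suitable $\alpha$ and $b$ and all sufficiently small $\kappa$.
\item[(ii)] There are $\alpha$, $b$ and $\kappa$ such that, for all sufficiently small $\eps$,
system \eqref{eq:fhn} has a periodic MMO with exactly $\mathcal L(N)$ bursts per period. An open
set of solutions has the same sequence of firing orders.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{Part (i).}
At every step of the shuffle, the remaining list is an interval of integers in increasing or
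decreasing order. The two parities of $n_k$ select its two ends. So the $2^{N-1}$ parity vectors
correspond bijectively to the permutations in which each $\pi(k)$ is the smallest or the largest
unused integer. These are exactly the permutations for which $\pi^{-1}$ increases on
$\{1,\dots,\pi(N)\}$ and decreases on $\{\pi(N),\dots,N\}$.

Given a parity vector, choose $\alpha\in(0,1/3)$ so that $N/(2\alpha)$ is not an integer and its
integer part has the parity required of $n_1$. The points $(0,1-k)$, $2\le k\le N-1$, are
distinct and lie in the rectangle \eqref{eq:rect}. We may prescribe any values $b(0,1-k)\ge1$
there. We choose them so that the numbers \eqref{eq:mubar} are not integers and their integer
parts have the required parities. Theorem~\ref{thm:fhn} then applies.

\step{Part (ii).}
The number $\mathcal L(N)$ is the largest least common multiple of the parts of a partition of
$N$. Merging two equal parts does not lower the least common multiple, so the maximum is attained
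by a partition into distinct parts. We now use the familiar link between unimodal permutations
and unimodal maps; see \cite{gannon2001}. The tent map $x\mapsto1-|2x-1|$ has periodic orbits of
every minimal period. Take one orbit for each part. Their union consists of $N$ points. When
these are numbered from left to right, the tent map acts on them as a unimodal permutation of
order $\mathcal L(N)$. Apply part (i) to its inverse, and then Theorem~\ref{thm:shuffle}.
\end{proof}

\section{Discussion}
\label{sec:discussion}

Alternation at a cusped singularity is the two-cell case of a rule for networks of any size.
Along a cascade cycle, each passage selects one cell by the parity of its SAOs and passes the
ranking of the others on to the next passage. The SAOs vanish in the singular limit, yet they
determine the order of all the large excursions. By Theorem~\ref{thm:landau}, the resulting rhythm
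can be as long as is possible for bursts that differ by a fixed permutation.

A phase reduction cannot reproduce these changes of order, although the coupling in
Theorem~\ref{thm:fhn} is weak. For identical phase oscillators with smooth all-to-all coupling,
the sets where two phases agree are invariant hypersurfaces, so the cyclic order never changes.
In \eqref{eq:full} the corresponding sets have codimension two, and solutions wind around them.
Our order of limits, with $\eps\to0$ at fixed $\kappa$, is the opposite of the one used in phase
reduction.

The results have definite limits. We prove that the firing pattern holds on an open set and that a
periodic orbit exists, but not that this orbit is unique or asymptotically stable. We give no
estimate of $\eps_0$ in terms of $N$. For fixed $\eps$, the pattern persists under sufficiently
small perturbations of the vector field, symmetric or not, because each section is mapped into
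the interior of the next. The admissible size depends on $\eps$, and we have not determined it.
Finally, we have constructed cascade cycles only for \eqref{eq:fhn}. For networks of
Morris-Lecar neurons or of Curtu's populations, conditions (H1)--(H3) would have to be checked.
This involves only finitely many orbits of the layer and reduced problems.

\end{document}
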